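\documentclass[3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\biboptions{sort&compress}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tJ}{\widetilde{J}}

\begin{document}

\begin{frontmatter}

\title{The Separation Limit of Chirp Parameter Identifiability\\ under Nyquist Sampling: A Complex-Time Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers mixtures of linear chirps whose instantaneous frequencies stay in a fixed band strictly inside the Nyquist band. It is shown that, for large $N$, such a mixture is recovered exactly from $N$ regularly spaced samples if its pairs of initial and final frequencies are separated by $C/\sqrt N$. This order of separation is optimal. It allows a number of chirps proportional to $N$, with arbitrary amplitudes and crossings. The mixture is the unique minimizer of an explicitly weighted atomic norm, and it is therefore identifiable among separated mixtures. An algorithm is given that computes it to any accuracy with polynomially many operations. The method evaluates the signal at complex times, where each chirp becomes a Gaussian peak. The algorithm tolerates exponentially small noise, and superpolynomial sensitivity to noise is shown to be unavoidable in this class.
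\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear chirp is a complex exponential with a quadratic phase. Mixtures of chirps model radar and sonar returns \cite{klauder}, and the basic task is to find the amplitude, initial frequency and chirp rate of every component from samples of the sum. For sinusoids, which have chirp rate zero, the limit of this task is well understood. Frequencies separated by a constant times $1/N$ are recovered from $N$ samples by convex optimization or by a matrix pencil, and this order of separation is optimal \cite{cfg,moitra}. Hence a number of sinusoids proportional to $N$ can be handled. The aim of this paper is a theorem of the same kind for chirps with unknown and unequal rates.

A first family of methods works in the time--frequency plane \cite{mann,mason}. It exploits the fact that a chirp resembles a sinusoid over a short window. The difficulty lies at the times where two instantaneous frequencies cross, and $K$ chirps can have on the order of $K^2$ crossings.

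A second family correlates the data with a dictionary of chirps \cite{xia,applebaum}. By stationary phase, two chirps that cross well inside the window have a normalized correlation of order at least $N^{-1/2}$. Worst-case arguments based on coherence therefore stop at about $\sqrt N$ mutually crossing chirps. Bourgain et al.\ \cite{bourgain} passed this square-root barrier by a small power of $N$ for a specially chosen finite set of chirps modulo a prime.

A third family treats the parameters as continuous and views the data as Fourier samples, on a parabola, of a measure in the plane. Yang and Xi \cite{yangxi} minimize an atomic norm. They show that a suitable dual polynomial would certify exact recovery, and leave the analysis of when it exists to future work. Yang, Ge and Wang \cite{ygw} ask how many samples are needed to identify $K$ chirps. They give the necessary condition $N\ge 2K$ and a rank-constrained reformulation, and their iterative algorithm reaches $N=2K$ in experiments with $K\le4$.

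These works leave open whether an efficient method provably recovers a number of crossing chirps proportional to $N$, under a deterministic condition on the parameters. We show that it does. Assume that all instantaneous frequencies stay in $[-b,b]$ with $b<\frac12$ fixed, and that $N$ is large. Measure the distance between two chirps through their initial and final frequencies. The findings are as follows.
\begin{itemize}
\item Separation $C/\sqrt N$ suffices for identifiability among separated mixtures, and separation $c/\sqrt N$ does not. The first class contains mixtures of a constant times $N$ chirps, so the bound $N\ge 2K$ is met up to a constant factor.
\item Every $C/\sqrt N$-separated mixture is the unique solution of one convex program, whose weight does not depend on the data.
\item An explicit algorithm recovers every such mixture with bounded amplitudes to accuracy $\epsilon$ in $O(N^2(N+\log(1/\epsilon)))$ operations. It amplifies noise by at most $e^{N/100}$.
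\item The class contains superpolynomially ill-conditioned mixtures of at most $N^{1/2+\theta}$ chirps, for any $\theta>0$. The unweighted atomic norm over the full frequency band fails on them.
\end{itemize}

The main idea is to leave the real time axis. Instantaneous frequencies cross only at real times. At a complex time, the modulus of a chirp is the exponential of a linear function of its two parameters, and the complex time can be chosen to prescribe this linear function. A Gaussian weight then completes the square, which turns every chirp into a Gaussian peak of width about $N^{-1/2}$.

Several ingredients are borrowed. We use sinc interpolation with a Gaussian multiplier \cite{schmeisser} and the construction of dual certificates by interpolation \cite{cfg,bendory,poon}. Completing the square is the lifting to a paraboloid familiar from Voronoi diagrams \cite{edelsbrunner}. Complex time arguments \cite{stankovic} and weighted atomic norms \cite{schiebinger,yangxie} have been used before for other purposes, and our iteration belongs to the CLEAN and RELAX family \cite{hogbom,listoica}. To our knowledge, the transform in Lemma \ref{lem:peak} and the resulting recovery theorems are new.

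Section \ref{sec:problem} describes the problem. Section \ref{sec:theory} determines the separation limit, and Section \ref{sec:algorithm} gives the algorithm. Section \ref{sec:noise} treats noise sensitivity, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}

The samples of a mixture of $K$ chirps are
\[
y[n]=\sum_{k=1}^K s_k e^{i2\pi(f_kn+\tau_kn^2)},\qquad 0\le n\le N-1,
\]
with $s_k\in\bC\setminus\{0\}$ and $f_k,\tau_k\in\bR$. Let $M=(N-1)/2$ and use the centered time $t=n-M$, which runs over $\cT=\{-M,-M+1,\dots,M\}$. Put $\alpha_k=f_k+2M\tau_k$ and $\beta_k=2M\tau_k$. After a unimodular factor is absorbed into each $s_k$, the model becomes
\begin{equation}\label{eq:model}
y(t)=\sum_{k=1}^K s_k\phi_{x_k}(t),\qquad
\phi_x(t)=\exp\Big(i2\pi\Big(\alpha t+\frac{\beta t^2}{2M}\Big)\Big),\qquad x=(\alpha,\beta).
\end{equation}
The instantaneous frequency $\alpha+\beta t/M$ moves from $\alpha-\beta$ to $\alpha+\beta$. We fix $0<b<\frac12$ and assume that it stays in $[-b,b]$, that is,
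\[
x_k\in\Omega_b=\{(\alpha,\beta)\in\bR^2:\ |\alpha|+|\beta|\le b\}.
\]
This is Nyquist sampling with a guard band. At $b=\frac12$, the points $(\pm\frac12,0)$ already have proportional samples.

The mixture is \emph{$d$-separated} if $|x_k-x_l|\ge d$ for all $k\ne l$, in the Euclidean norm. Up to a factor $\sqrt2$, this is the distance between the pairs of initial and final frequencies. Separation does not prevent crossings, which occur whenever $|\alpha_k-\alpha_l|\le|\beta_k-\beta_l|$.

Define
\[
g=\frac{1-2b}{4},\qquad b'=\frac12-g>b,\qquad \lambda=\frac{gM}{100},\qquad
w(x)=\exp\Big(\frac\lambda2\big((1+\alpha)^2+\beta^2\big)\Big).
\]
Thus $\lambda$ is comparable to $N$, and $\lambda\le N/800$. We study the convex program
\begin{equation}\label{eq:program}
\min_\mu\int_{\Omega_b}w\,d|\mu|\quad\text{subject to}\quad \int_{\Omega_b}\phi_x(t)\,d\mu(x)=y(t),\quad t\in\cT,
\end{equation}
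over all complex Borel measures on $\Omega_b$. In the proofs of Sections \ref{sec:theory} and \ref{sec:algorithm}, $C$ and $c$ denote positive constants that depend only on $b$, and $N$ is large in terms of $b$ unless stated otherwise.

\section{Theory}\label{sec:theory}

We begin with a necessary condition, which is a dimension count.

\begin{thm}\label{thm:necessary}
For every $N\ge2$, there are two different $b/(2\sqrt N)$-separated mixtures with parameters in $\Omega_b$ that have the same $N$ samples.
\end{thm}

\begin{proof}
The lattice $\frac{b}{2\sqrt N}\mathbb Z^2$ has $(2\lfloor\sqrt N\rfloor+1)^2>N$ points in $[-\frac b2,\frac b2]^2\subset\Omega_b$. Their sample vectors satisfy a nontrivial linear relation, which has at least two terms. Move one term to the other side.
\end{proof}

The main result is that this count gives the true limit, up to a constant.

\begin{thm}\label{thm:main}
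For every $0<b<\frac12$ there are constants $C_b$ and $N_b$ with the following property. Let $N\ge N_b$, and let \eqref{eq:model} be $C_b/\sqrt N$-separated with parameters in $\Omega_b$. Then $\sum_ks_k\delta_{x_k}$ is the unique solution of \eqref{eq:program}. In particular, two such mixtures with the same samples are equal.
\end{thm}

The proof needs three lemmas. The first continues a chirp from its samples to complex times. For data $z$ on $\cT$, let
\[
\cI z(t)=\sum_{n\in\cT}z(n)\,\frac{\sin\pi(t-n)}{\pi(t-n)}\,e^{-g(t-n)^2/M},\qquad t\in\bC.
\]
We apply $\cI$ to a function by restricting the function to $\cT$. The contour argument below is that of \cite{schmeisser}.

\begin{lem}\label{lem:continue}
If $x\in\Omega_{b'}$, $|\Re t|\le 2M/3$ and $|\Im t|\le\lambda$, then
\[
|\partial_x^j(\phi_x-\cI\phi_x)(t)|\le CM^je^{-6\lambda}
\]
for every partial derivative in $x$ of order $j\le2$.
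\end{lem}

\begin{proof}
Let $S(\zeta)=\sin\pi(\zeta+M)$, and let $\mathcal R$ be the rectangle $|\Re\zeta|\le M+\frac12$, $|\Im\zeta|\le M$. The zeros of $S$ in $\mathcal R$ are the points of $\cT$. For entire $F$, the residue theorem gives
\begin{equation}\label{eq:contour}
F(t)-\cI F(t)=\frac{S(t)}{2\pi i}\oint_{\partial\mathcal R}\frac{F(\zeta)\,e^{-g(t-\zeta)^2/M}}{(\zeta-t)S(\zeta)}\,d\zeta .
\end{equation}
Write $\zeta=\zeta_1+i\zeta_2$ and $t=t_1+it_2$. On $\partial\mathcal R$ we have $|S(\zeta)|\ge\frac14e^{\pi|\zeta_2|}$ and
\[
|\phi_x(\zeta)|=e^{-2\pi\zeta_2(\alpha+\beta\zeta_1/M)}\le Ce^{2\pi b'|\zeta_2|}.
\]
Hence $|\phi_x/S|\le Ce^{-2\pi g|\zeta_2|}$ there. Also $|S(t)|\le e^{\pi\lambda}$ and
\[
g(t_2-\zeta_2)^2/M\le 2g\zeta_2^2/M+2gt_2^2/M\le 2g|\zeta_2|+\lambda .
\]
For $F=\phi_x$, the integrand multiplied by $S(t)$ is therefore bounded by
\[
\frac{C}{|\zeta-t|}\exp\Big(5\lambda-4g|\zeta_2|-\frac{g(t_1-\zeta_1)^2}{M}\Big).
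\]
On the horizontal sides $|\zeta_2|=M$, and on the vertical sides $|t_1-\zeta_1|\ge M/3$. In both cases the exponent is at most $5\lambda-gM/9\le-6\lambda$. Since $|\zeta-t|\ge M/3$ and the contour has length $O(M)$, the case $j=0$ follows. Each derivative in $x$ multiplies $F$ by a factor that is $O(M)$ on the contour.
\end{proof}

We now define the transform. It is convenient to magnify the parameter plane by $\sqrt\lambda$. Let $\Lambda=\sqrt\lambda\,\Omega_b$, and let $\Lambda_1$ be the set of points within distance $1$ of $\Lambda$. For large $N$, every point within distance $3$ of $\Lambda_1$ lies in $\sqrt\lambda\,\Omega_{b'}$. Put
\[
\psi_p=\frac{\phi_x}{w(x)}\quad\text{for } p=\sqrt\lambda\,x,\qquad p_k=\sqrt\lambda\,x_k,\qquad a_k=s_kw(x_k),
\]
so that $y=\sum_ka_k\psi_{p_k}$. To a point $q=\sqrt\lambda\,\xi\in\Lambda_1$ we attach the complex time
\begin{equation}\label{eq:time}
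t_q=\frac{M\xi_2}{1+\xi_1}-i\,\frac{\lambda(1+\xi_1)}{2\pi}.
\end{equation}
Since $|\xi_1|+|\xi_2|\le\frac12$, it satisfies
\begin{equation}\label{eq:timebounds}
|\Re t_q|\le M/2,\qquad \lambda/(4\pi)\le|\Im t_q|\le\lambda/4 .
\end{equation}
For an entire function $F$, define the vector
\[
JF(q)=\frac{w(\xi)}{\phi_\xi(t_q)}\left(F(t_q),\ \sqrt\lambda\Big[\frac{F'(t_q)}{2\pi i}-\Big(\xi_1+\frac{\xi_2t_q}{M}\Big)F(t_q)\Big]\right)\in\bC^2 .
\]
Its computable version is $\tJ F=J(\cI F)$, which is a linear function of the $N$ samples of $F$. Finally, let
\[
\gamma(t)=\Big(t,\frac{t^2}{2M}\Big),\qquad \nu(q)=\frac{2\pi}{\sqrt\lambda}\,\Re\gamma(t_q),\qquad
\ell_q(h)=h_1+\frac{h_2t_q}{M},\qquad \chi_{q,h}=e^{-i\nu(q)\cdot h}\psi_{q+h}
\]
for $h\in\bR^2$. The dot product is bilinear throughout.

\begin{lem}\label{lem:peak}
Let $q,q'\in\Lambda_1$.
\begin{enumerate}
\item[(a)] For every $p\in\bR^2$,
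\begin{equation}\label{eq:peak}
J\psi_p(q)=e^{-|p-q|^2/2+i\nu(q)\cdot(p-q)}\,\big(1,\ \ell_q(p-q)\big).
\end{equation}
The real-linear map $\ell_q:\bR^2\to\bC$ and its inverse have norm at most $C$. Moreover, $|\nu(q)|\le C\sqrt\lambda$ and $|\nu(q)-\nu(q')|\le C|q-q'|$.
\item[(b)] For $|h|\le3$ and every partial derivative in $h$ of order $j\le2$,
\[
|\partial_h^jJ\chi_{q,h}(q')|\le Ce^{-|q-q'|^2/4},\qquad |\partial_h^j(\tJ-J)\chi_{q,h}(q')|\le e^{-\lambda}.
\]
\item[(c)] For all data $z$ on $\cT$, $|\tJ z(q)|\le e^{4\lambda}\|z\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $q=\sqrt\lambda\,\xi$ and $p=\sqrt\lambda\,x$. The time \eqref{eq:time} is chosen so that
\[
-2\pi\,\Im\gamma(t_q)=\lambda(1+\xi_1,\ \xi_2)=\nabla\log w(\xi).
\]
Since $\phi_x=e^{i2\pi x\cdot\gamma}$, it follows that
\[
\frac{\phi_x(t_q)}{\phi_\xi(t_q)}=\exp\big(\nabla\log w(\xi)\cdot(x-\xi)+i\nu(q)\cdot(p-q)\big).
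\]
The function $\log w$ is quadratic, so
\[
\log w(x)=\log w(\xi)+\nabla\log w(\xi)\cdot(x-\xi)+\tfrac12|p-q|^2 .
\]
These two identities give the first component of \eqref{eq:peak}. The second follows from $\phi_x'(t)=2\pi i(\alpha+\beta t/M)\phi_x(t)$.

By \eqref{eq:timebounds}, $|t_q|\le M$ and $|\Im t_q|\ge cM$. This gives the bounds on $\ell_q$, $\ell_q^{-1}$ and $|\nu|$. The gradient of $t_q$ with respect to $\xi$ is $O(M)$, and $|\gamma'(t_q)|\le C$. Hence $|\nabla_q\nu|\le CM/\lambda\le C$ on the convex set $\Lambda_1$.

(b) Let $r=|q-q'|$. By \eqref{eq:peak}, $J\chi_{q,h}(q')$ equals a unimodular constant times
\[
e^{-|q+h-q'|^2/2+i(\nu(q')-\nu(q))\cdot h}\,\big(1,\ \ell_{q'}(q+h-q')\big).
\]
By (a), its derivatives of order at most $2$ are bounded by $C(1+r)^3e^{-\max(r-3,0)^2/2}\le Ce^{-r^2/4}$.

For the second bound, note that $1\le w\le e^{9\lambda/8}$ on $\Omega_{b'}$, and that
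\[
|\phi_\xi(t_q)|=e^{\lambda(1+\xi_1,\xi_2)\cdot\xi}\ge e^{-3\lambda/4}.
\]
The prefactor in the definition of $J$ is thus at most $e^{2\lambda}$ in modulus. By \eqref{eq:timebounds}, Lemma \ref{lem:continue} holds on the unit disc around $t_{q'}$, so Cauchy's estimate also controls the time derivative of the interpolation error. The derivatives in $h$ of the scalar factor $e^{-i\nu(q)\cdot h}/w$ are polynomially bounded in $N$. Altogether the error is at most $N^Ce^{2\lambda-6\lambda}\le e^{-\lambda}$.

(c) On the unit disc around $t_q$, each kernel in $\cI$ is at most $e^{(\pi+1)|\Im t|}\le Ce^{1.1\lambda}$ in modulus. Cauchy's estimate gives $|\tJ z(q)|\le N^Ce^{3.1\lambda}\|z\|_\infty$.
\end{proof}

From now on, the points $p_k\in\Lambda$ are $L$-separated, where $L\ge10$ is a large constant that depends only on $b$. This is the hypothesis of Theorem \ref{thm:main} for a suitable $C_b$, because $\lambda\ge cN$. Comparing areas gives $K\le CN$. If $p_k$ is a nearest one of these points to some $q\in\bR^2$, then all the others are at distance at least $L/2$ from $q$. The sum of $e^{-|q-p|^2/16}$ over any $1$-separated set of points $p$ is bounded, so
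\begin{equation}\label{eq:pack}
\sum_{l\ne k}e^{-|q-p_l|^2/8}+Ke^{-\lambda}\le C\eta,\qquad \eta:=e^{-L^2/64}+Ne^{-\lambda}.
\end{equation}
No constant $C$ depends on $L$. We can thus make $C\eta$ as small as needed by taking $L$ and $N$ large.

\begin{lem}\label{lem:certificate}
For any unimodular numbers $\sigma_1,\dots,\sigma_K$, there is a function $u(p)=\sum_{t\in\cT}v_t\psi_p(t)$ with $u(p_k)=\sigma_k$ for all $k$ and $|u(p)|<1$ at every other point of $\Lambda$.
\end{lem}

\begin{proof}
We look for $u$ in the form
\[
u(p)=\sum_{l=1}^K(A_l,B_l)\cdot\tJ\psi_p(p_l),\qquad A_l,B_l\in\bC,
\]
which is a linear combination of the samples of $\psi_p$. Let $Z=(A_l,B_l)_l$ and $\|Z\|=\max_l|(A_l,B_l)|$. For $|h|\le1$, write
\[
u_k(h):=e^{-i\nu(p_k)\cdot h}u(p_k+h)=\sum_l(A_l,B_l)\cdot\tJ\chi_{p_k,h}(p_l)
=\big(A_k+B_k\ell_{p_k}(h)\big)e^{-|h|^2/2}+E_k(h).
\]
The remainder $E_k$ is linear in $Z$. By Lemma \ref{lem:peak} and \eqref{eq:pack}, its $C^2$ norm on the unit disc is at most $C\eta\|Z\|$.

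We impose $u_k(0)=\sigma_k$ and $\Re(\bar\sigma_k\nabla u_k(0))=0$. These conditions read
\[
A_k=\sigma_k-E_k(0),\qquad
\Re\big(\bar\sigma_kB_k\,(1,\ t_{p_k}/M)\big)=-\Re\big(\bar\sigma_k\nabla E_k(0)\big).
\]
By \eqref{eq:timebounds}, the left side of the second equation is a real-linear function of $B_k$ whose inverse has norm at most $C$. The system therefore has the form $Z=(\sigma_k,0)_k+TZ$, where $T$ is real-linear and $\|T\|\le C\eta$. For small $\eta$ it has a solution, and $|A_k-\sigma_k|+|B_k|\le C\eta$.

Consequently $\bar\sigma_ku_k(h)=e^{-|h|^2/2}+R_k(h)$, where $R_k$ has $C^2$ norm at most $C\eta$, $R_k(0)=0$ and $\Re\nabla R_k(0)=0$. Thus $|\Re R_k(h)|\le C\eta|h|^2$ and $|R_k(h)|\le C\eta|h|$. For $|h|\le1$ we obtain
\[
|u(p_k+h)|^2\le e^{-|h|^2}+C\eta|h|^2\le1-\tfrac14|h|^2 .
\]

Now let $p\in\Lambda$ be at distance at least $1$ from every $p_k$. By \eqref{eq:peak}, a nearest point contributes at most $e^{-1/2}+C\eta$ to $|u(p)|$. By Lemma \ref{lem:peak}(b) and \eqref{eq:pack}, the other points and all interpolation errors contribute at most $C\eta$. Hence $|u(p)|<1$.
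\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\sigma_k=\bar a_k/|a_k|$ in Lemma \ref{lem:certificate}. For every measure $\mu$ that is feasible in \eqref{eq:program},
\[
\sum_k|s_k|w(x_k)=\sum_ka_ku(p_k)=\sum_{t\in\cT}v_ty(t)=\int u(\sqrt\lambda\,x)\,w(x)\,d\mu(x)\le\int w\,d|\mu| .
\]
So the true mixture is optimal. Equality forces $\mu$ to be supported on $\{x_k\}$, because $|u|<1$ elsewhere.

It remains to show that the sample vectors of the $\psi_{p_k}$ are linearly independent. Suppose that $\sum_ka_k'\psi_{p_k}$ vanishes on $\cT$. Choose unimodular $\sigma_k$ with $a_k'\sigma_k=|a_k'|$. The corresponding certificate gives $\sum_k|a_k'|=\sum_ka_k'u(p_k)=0$.
\end{proof}

We add two comments on Theorem \ref{thm:main}. First, the square lattice with spacing $C_b/\sqrt N$ has at least $b^2N/(4C_b^2)$ points in $\Omega_b$, and a fixed fraction of the pairs of these chirps cross. The theorem covers this set, all its subsets and all amplitudes. No condition is placed on the chirp rates beyond Nyquist sampling.

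Second, the theorem excludes every competing mixture that is separated, and every competing measure whose weighted mass is no larger. It says nothing about a competitor with $K$ clustered chirps and larger weighted mass. In this respect it differs from the notion in \cite{ygw}, where all mixtures of $K$ chirps compete.

\section{Algorithm}\label{sec:algorithm}

Problem \eqref{eq:program} is infinite-dimensional. The transform also yields a direct algorithm, which detects the peaks from the tallest down and refits them as it proceeds.

\subsection{Fitting a single chirp}

For $q\in\Lambda_1$ and $V=(V_1,V_2)\in\bC^2$ with $V_1\ne0$, define
\begin{equation}\label{eq:fit}
\hat h=\ell_q^{-1}(V_2/V_1),\qquad \hat A=V_1e^{|\hat h|^2/2},\qquad \Phi(q,V)=\hat A\chi_{q,\hat h}.
\end{equation}
By \eqref{eq:peak}, $\Phi(q,V)$ is a single chirp, and the value of $J\Phi(q,V)$ at $q$ is exactly $V$. The fit is stable in the following sense.

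\begin{lem}\label{lem:fit}
There are $c_0,C_0>0$, depending only on $b$, with the following property. Let $q\in\Lambda_1$, $|h|\le2$ and $A\ne0$, and suppose that $|V-AJ\chi_{q,h}(q)|\le\delta\le c_0|A|$. Then $V_1\ne0$, $|\hat h|\le3$, and
\begin{equation}\label{eq:fiterror}
|\hat A-A|+|A|\,|\hat h-h|\le C_0\delta .
\end{equation}
Moreover, $E=A\chi_{q,h}-\Phi(q,V)$ satisfies, for all $q'\in\Lambda_1$,
\[
|JE(q')|\le C_0\delta\,e^{-|q-q'|^2/4},\qquad |(\tJ-J)E(q')|\le C_0\delta\,e^{-\lambda}.
\]
\end{lem}

\begin{proof}
By homogeneity we may take $A=1$. The vector $J\chi_{q,h}(q)=e^{-|h|^2/2}(1,\ell_q(h))$ is bounded, and its first component is at least $e^{-2}$. On a ball of fixed small radius around it, the map $V\mapsto(\hat A,\hat h)$ is Lipschitz with constant $C$, and it sends the center to $(1,h)$. This proves \eqref{eq:fiterror}, and $|\hat h|\le3$ follows if $c_0$ is small. Now write
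\[
E=(1-\hat A)\chi_{q,\hat h}+(\chi_{q,h}-\chi_{q,\hat h}),
\]
and apply Lemma \ref{lem:peak}(b) along the segment from $h$ to $\hat h$.
\end{proof}

\subsection{The proposed algorithm}

We normalize the amplitudes by $|s_k|\le1$. The input is $\hat y=y+z$ on $\cT$, together with a number $0<\epsilon<1$ such that $\|z\|_\infty\le\epsilon$. For noiseless data, $\epsilon$ can be chosen freely.

Let $\mathcal G=\Lambda_1\cap\frac12\mathbb Z^2$. The algorithm keeps a list of pairs $(q,V)$ and a level $H$. It starts with the empty list and $H=e^{2\lambda}$, and repeats the following round while $H\ge e^{5\lambda}\epsilon$.
\begin{enumerate}
\item Form the residual $r=\hat y-\sum_{(q,V)}\Phi(q,V)$ on $\cT$, and compute $\tJ r$ on $\mathcal G$.
\item Call $q\in\mathcal G$ \emph{active} if the first component of $\tJ r(q)$ has modulus at least $H/3$. Choose a maximal set of active points with mutual distances at least $4$. For each chosen $q$, append $(q,0)$ to the list.
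\item Replace every pair $(q,V)$ in the list by $(q,\ V+\tJ r(q))$, and replace $H$ by $H/2$.
\end{enumerate}
The output consists of the chirps $\Phi(q,V)$, written in the form $\hat s\,\phi_{\hat x}$. The number $K$ is not an input.

\begin{thm}\label{thm:algorithm}
Assume the hypotheses of Theorem \ref{thm:main}, with $C_b$ and $N_b$ large enough. Let $|s_k|\le1$ and $\|z\|_\infty\le\epsilon<1$. Then the output chirps correspond to distinct true chirps, and each satisfies
\[
|\hat s_k-s_k|+|s_k|\,|\hat x_k-x_k|\le e^{N/100}\epsilon .
\]
Every true chirp without a corresponding output has $|s_k|\le e^{N/100}\epsilon$. The algorithm uses $O(N^2\log(2/\epsilon))$ real arithmetic operations, comparisons and evaluations of elementary functions.
\end{thm}

\begin{proof}
Fix $\kappa=\min\{c_0/4,\ 1/(10C_0),\ 1/20\}$. We claim that before every round, and at termination, the pairs in the list are attached to distinct true chirps so that the following hold.
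\begin{enumerate}
\item[(i)] If chirp $k$ has no pair attached, then $|a_k|\le H$.
\item[(ii)] If $(q_k,V_k)$ is attached to chirp $k$, then
\[
|q_k-p_k|<2,\qquad |a_k|\ge H/4,\qquad |V_k-a_kJ\psi_{p_k}(q_k)|\le\kappa H .
\]
\end{enumerate}
The claim holds initially, since $w\le e^{2\lambda}$. Suppose that it holds before some round.

Let $E_k=a_k\psi_{p_k}$ in case (i), and $E_k=a_k\psi_{p_k}-\Phi(q_k,V_k)$ in case (ii). Then $r=z+\sum_kE_k$ on $\cT$. In case (ii), Lemma \ref{lem:fit} applies with $h=p_k-q_k$, $|A|=|a_k|$ and $\delta=\kappa H$. In particular, $|JE_k|\le H/10$ on $\Lambda_1$. In both cases, Lemmas \ref{lem:peak} and \ref{lem:fit} give
\[
|JE_k(q)|\le CHe^{-|q-p_k|^2/8},\qquad |(\tJ-J)E_k(q)|\le CHe^{-\lambda}.
\]
Since $H\ge e^{5\lambda}\epsilon$, Lemma \ref{lem:peak}(c) gives $|\tJ z(q)|\le e^{-\lambda}H$. Hence, by \eqref{eq:pack}, if $p_k$ is a nearest true point to $q\in\Lambda_1$, then
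\begin{equation}\label{eq:local}
|\tJ r(q)-JE_k(q)|\le C\eta H\le\kappa H/2\le H/40 ,
\end{equation}
provided $L$ and $N$ are large.

\emph{Detection.} Let $q$ be active, with nearest true point $p_k$. By \eqref{eq:local}, the first component of $JE_k(q)$ exceeds $H/4$ in modulus. So chirp $k$ is in case (i), and \eqref{eq:peak} gives $|a_k|e^{-|q-p_k|^2/2}>H/4$. It follows that $|a_k|>H/4$ and $|q-p_k|<\sqrt{2\log4}<2$.

Active points near the same $p_k$ are less than $4$ apart, and active points near different true points are more than $L-4\ge4$ apart. Step 2 therefore selects exactly one point for each chirp that has an active point nearby. We attach the new pair to that chirp.

If a chirp in case (i) has $|a_k|>H/2$, take a grid point within distance $\frac12$ of $p_k$. There the first component of $\tJ r$ has modulus at least $e^{-1/8}H/2-H/40>H/3$, so the chirp receives a pair. Thus (i) holds at level $H/2$.

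\emph{Refitting.} For every pair $(q_k,V_k)$, old or new, the nearest true point to $q_k$ is $p_k$, and
\[
JE_k(q_k)=a_kJ\psi_{p_k}(q_k)-V_k .
\]
By \eqref{eq:local}, the updated vector $V_k+\tJ r(q_k)$ is within $\kappa H/2$ of $a_kJ\psi_{p_k}(q_k)$. Thus (ii) holds at level $H/2$, and the claim follows.

\emph{Output.} At termination $H<e^{5\lambda}\epsilon$. A chirp in case (i) has $|s_k|\le|a_k|\le H$. In case (ii), write $a_k\psi_{p_k}=A\chi_{q_k,h}$. Then
\[
x_k=\frac{q_k+h}{\sqrt\lambda},\qquad s_k=\frac{Ae^{-i\nu(q_k)\cdot h}}{w(x_k)},
\]
and the same formulas give $(\hat x_k,\hat s_k)$ from $(\hat A,\hat h)$. The factor that multiplies $A$ has modulus at most $1$, and its gradient in $h$ is at most $C\sqrt\lambda$. So \eqref{eq:fiterror} bounds the error by
\[
C\sqrt\lambda\,H\le e^{6\lambda}\epsilon\le e^{N/100}\epsilon .
\]

There are at most $\log_2(2/\epsilon)$ rounds. The grid and the list have $O(N)$ elements, so each round takes $O(N^2)$ operations.
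\end{proof}

\section{Noise Sensitivity}\label{sec:noise}

The factor $e^{N/100}$ is large. We now show that it cannot be replaced by a polynomial in $N$, whatever the algorithm and the separation constant. The example combines a smoothed Dirac comb \cite{donoho} with the arithmetic of quadratic phases that underlies the Talbot effect \cite{berry}.

\begin{thm}\label{thm:illcond}
Fix $0<b<\frac12$, $L\ge1$ and $0<\theta\le\frac14$. There is $c>0$ such that, for all large $N$, some $L/\sqrt N$-separated mixture with parameters in $\Omega_b$ satisfies
\[
K\le N^{1/2+\theta},\qquad \sum_k|s_k|=1,\qquad \max_{t\in\cT}|y(t)|\le\exp\big(-N^{c/\log\log N}\big).
\]
\end{thm}

\begin{proof}
Let $P$ be the largest product $3\cdot5\cdot7\cdots$ of consecutive odd primes with $P\le N^\theta$. By Chebyshev's bounds, it has at least a constant times $\log N/\log\log N$ prime factors. Let $\mathcal S$ be the set of all squares modulo $P$, and let $S=|\mathcal S|$. By the Chinese remainder theorem, $P/S$ is the product of $2p/(p+1)\ge\frac32$ over the primes $p$ dividing $P$. Put
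\[
Q=\frac{\sqrt N}{L},\qquad m=\Big\lfloor\frac{bP}{140L^2S}\Big\rfloor,\qquad R=\Big\lfloor\frac{bQ}{2m}\Big\rfloor .
\]
For large $N$ we have $N^{c'/\log\log N}\le m\le N^{1/4}$ with some $c'>0$, and hence $R\ge bQ/(4m)$. Define
\[
D(u)=\Big(\frac1R\sum_{j=0}^{R-1}e^{i2\pi ju}\Big)^m,\qquad
U(u)=\frac1Z\prod_{r\in\mathcal S}\big(e^{i2\pi u}-e^{i2\pi r/P}\big)^m ,
\]
where $Z>0$ makes the moduli of the Fourier coefficients of $U$ sum to $1$. Let
\[
y(t)=D\Big(\frac tQ\Big)\,U\Big(\frac{t^2}{PQ^2}\Big).
\]

This is a mixture with $\sum_k|s_k|=1$. Its parameters are among the points
\[
\Big(\frac jQ,\ \frac{2Ml}{PQ^2}\Big),\qquad 0\le j\le m(R-1),\quad 0\le l\le mS .
\]
The first coordinate has spacing $L/\sqrt N$ and is at most $b/2$. The second has spacing at least $L^2/(2P)\ge L/\sqrt N$ and is at most $mSL^2/P\le b/140$. So the mixture is $L/\sqrt N$-separated, its parameters lie in $\Omega_b$, and $K\le QP\le N^{1/2+\theta}$.

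For real $|t|\le M$, write $t/Q=j+v$ with $j\in\mathbb Z$ and $|v|\le\frac12$. The function $U$ has a zero of order $m$ at $j^2/P$, and $|U^{(m)}|\le(2\pi mS)^m$ on $\bR$. Moreover,
\[
\Big|\frac{t^2}{PQ^2}-\frac{j^2}P\Big|=\frac{|v|\,|2j+v|}{P}\le\frac{2N|v|}{PQ}.
\]
If $v=0$, then $y(t)=0$. Otherwise $|D(t/Q)|\le(2R|v|)^{-m}$, and Taylor's formula with $m!\ge(m/e)^m$ gives
\[
|y(t)|\le\Big(\frac{1}{2R|v|}\cdot2\pi eS\cdot\frac{2N|v|}{PQ}\Big)^m
\le\Big(\frac{8\pi eL^2Sm}{bP}\Big)^m\le2^{-m}.\qedhere
\]
\end{proof}

This mixture and its negative both have superpolynomially small samples, while one of their amplitudes is at least $1/N$ in modulus. No estimator can therefore satisfy Theorem \ref{thm:algorithm} with a polynomial noise factor.

The example also defeats the unweighted atomic norm. Suppose that the dictionary contains the chirps of the example and the $N$ sinusoids of the discrete Fourier transform, as the dictionary of \cite{yangxi} does with rate bound $1/N$. By Parseval's identity, the sinusoids represent the same samples with total amplitude at most $\sqrt N\max_{\cT}|y|<1$. The true mixture, whose total amplitude is $1$, is then not a minimizer. For $L\ge C_b$, Theorem \ref{thm:main} recovers it exactly.

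\section{Conclusions}\label{sec:conclusion}

Under Nyquist sampling with a fixed guard band, the separation needed to identify chirps among separated mixtures was shown to be of order $N^{-1/2}$. At this separation, a number of chirps proportional to $N$ is recovered by a weighted convex program and by a polynomial-time algorithm, regardless of crossings. The constants are large and have not been optimized, and no numerical experiments are claimed.

Several questions remain. The worst-case noise amplification lies between $\exp(N^{c/\log\log N})$ and $e^{O(N)}$, and its true order is open. Independent uniformly random parameters typically violate our separation condition once $K$ is much larger than $\sqrt N$, so it would be useful to replace separation by a bound on local density. It is also natural to ask whether $O(K)$ Nyquist samples identify every mixture of $K$ chirps with no separation at all.

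\begin{thebibliography}{99}

\bibitem{klauder} J. R. Klauder, A. C. Price, S. Darlington, W. J. Albersheim, The theory and design of chirp radars, Bell Syst. Tech. J. 39 (1960) 745--808.

\bibitem{cfg} E. J. Cand\`es, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014) 906--956.

\bibitem{moitra} A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, in: Proc. STOC, 2015.

\bibitem{mann} S. Mann, S. Haykin, The chirplet transform: physical considerations, IEEE Trans. Signal Process. 43 (1995) 2745--2761.

\bibitem{mason} E. Mason, S. Kitimoon, H. Mhaskar, Localized kernel method for separation of linear chirps, arXiv:2507.02262 (2025).

\bibitem{xia} X.-G. Xia, Discrete chirp-Fourier transform and its application to chirp rate estimation, IEEE Trans. Signal Process. 48 (2000) 3122--3133.

\bibitem{applebaum} L. Applebaum, S. D. Howard, S. Searle, R. Calderbank, Chirp sensing codes: deterministic compressed sensing measurements for fast recovery, Appl. Comput. Harmon. Anal. 26 (2009) 283--290.

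\bibitem{bourgain} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011) 145--185.

\bibitem{yangxi} D. Yang, F. Xi, Gridless chirp parameter retrieval via constrained two-dimensional atomic norm minimization, arXiv:2503.15164 (2025).

\bibitem{ygw} Z. Yang, S. Ge, W. Wang, Pursuing the limit of chirp parameter identifiability: a computational approach, arXiv:2507.01286 (2025).

\bibitem{schmeisser} G. Schmeisser, F. Stenger, Sinc approximation with a Gaussian multiplier, Sampl. Theory Signal Image Process. 6 (2007) 199--221.

\bibitem{bendory} T. Bendory, S. Dekel, A. Feuer, Robust recovery of stream of pulses using convex optimization, J. Math. Anal. Appl. 442 (2016) 511--536.

\bibitem{poon} C. Poon, N. Keriven, G. Peyr\'e, The geometry of off-the-grid compressed sensing, Found. Comput. Math. 23 (2023) 241--327.

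\bibitem{edelsbrunner} H. Edelsbrunner, R. Seidel, Voronoi diagrams and arrangements, Discrete Comput. Geom. 1 (1986) 25--44.

\bibitem{stankovic} L. Stankovi\'c, Time-frequency distributions with complex argument, IEEE Trans. Signal Process. 50 (2002) 475--486.

\bibitem{schiebinger} G. Schiebinger, E. Robeva, B. Recht, Superresolution without separation, Inf. Inference 7 (2018) 1--30.

\bibitem{yangxie} Z. Yang, L. Xie, Enhancing sparsity and resolution via reweighted atomic norm minimization, IEEE Trans. Signal Process. 64 (2016) 995--1006.

\bibitem{hogbom} J. A. H\"ogbom, Aperture synthesis with a non-regular distribution of interferometer baselines, Astron. Astrophys. Suppl. 15 (1974) 417--426.

\bibitem{listoica} J. Li, P. Stoica, Efficient mixed-spectrum estimation with applications to target feature extraction, IEEE Trans. Signal Process. 44 (1996) 281--295.

\bibitem{donoho} D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906--931.

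\bibitem{berry} M. V. Berry, S. Klein, Integer, fractional and fractal Talbot effects, J. Mod. Opt. 43 (1996) 2139--2164.

\end{thebibliography}

\end{document}
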